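\documentclass{llncs}
\usepackage{algorithm}

\begin{document}

\title{A Short Proof for Cascade Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Weighted sampling without replacement is a basic operation on data streams.
Braverman, Ostrovsky and Vorsanger (IPL 2015) reduced it, with no loss of precision, to sampling a single element. They analyze their algorithm, Cascade Sampling, by an inductive calculation of how one arrival changes the distribution of the sample.

We prove their theorem with a single conditioning step and no calculation with weights. We also determine exactly which single-element samplers their algorithm can use.
\end{abstract}

\section{Introduction}

To draw a weighted sample \emph{without replacement}, one picks an element with probability proportional to its weight, removes it, and repeats on what is left. On a data stream this recipe seems to need one pass per draw, because the first draw is not settled until the stream ends.

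Braverman, Ostrovsky and Vorsanger \cite{bov} showed that one pass suffices. Their algorithm, Cascade Sampling, chains together $k$ copies of a single-element sampler and does no arithmetic on the weights itself. In this note we prove it correct by showing that it \emph{is} the recipe above, with the $k$ passes running at the same time.

\subsection{Related Work}

Vitter \cite{vitter} studied uniform sampling with a reservoir, and Chaudhuri, Motwani and Narasayya \cite{cmn} gave a one-pass weighted sampler with replacement. Efraimidis and Spirakis \cite{es} sample without replacement by keeping the elements with the largest real-valued random keys. Their question about the effect of finite precision motivated \cite{bov}. Later work on distributed streams \cite{jstw} also uses random keys.

The closest work is \cite{bov} itself, which contains the only earlier proof that we know. Its main lemma starts from a sample of a set $S$ and updates it with explicitly biased independent coins. An induction on the position in the sample, which tracks the displaced element and multiplies ratios of residual weights, shows that the result is a sample of $S\cup\{a\}$. The lemma is then needed once for each arrival.

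Before stating their theorem, the authors of \cite{bov} also point out that each copy has read exactly the elements not held by the earlier copies, and they infer informally that its sample has the right distribution. This invariant is theirs, as is the algorithm. Our contribution is to make the inference a complete proof, so that their lemma can be dropped. The tool is the standard one of fixing part of the randomness (see, e.g., \cite{mr}).

\subsection{Results}

We give a self-contained proof of the main theorem of \cite{bov}, for the same algorithm and with the same bounds (Theorem~\ref{thm:main}). It consists of Lemma~\ref{lem:cascade} and a check that the algorithm has the form that the lemma describes.

The theorem concerns samplers that ``maintain'' a sample, a word that \cite{bov} does not define. We use the meaning forced by their invariant: on each arrival, the sampler keeps its sample or takes the new element. This loses no generality, since the algorithm is incorrect for every other sampler (Proposition~\ref{prop:needed}). Our lemma still gives a precise reduction for those other samplers, provided that we can see when they drop an element from memory (Corollary~\ref{cor:general}). Neither supplement is used in proving the theorem.

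\subsection{Intuition}

Think of a sampler as a filter that keeps one element and lets the rest through. Put $k$ filters in a row, and each one samples from what the earlier ones left.

The only difficulty is that the leftovers arrive in a random order, which is correlated with the earlier samples, while a black-box sampler is guaranteed to work only on a fixed stream. But nothing travels backwards along the row. So we fix the \emph{coins} of the earlier filters, and not just their samples. The next filter then reads a fixed stream, and its guarantee applies as it stands.

\section{Definitions}

Each element $a$ has a weight $w(a)\ge 0$, and $w(S)$ is the total weight of a finite set $S$. A \emph{data stream} is a sequence $D=(p_1,\dots,p_n)$ of distinct elements, read once from left to right. We also write $D$ for the set of these elements.

\begin{definition}
A random element $Y$ of $S$ is a \emph{\textbf{unit sample}} from $S$ if $P(Y=a)=w(a)/w(S)$ for all $a\in S$. (If $w(S)=0$, any random element of $S$ qualifies.)
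\end{definition}

\begin{definition}\label{def:wor}
Let $k\le |S|$. A tuple $(Y_1,\dots,Y_k)$ is a \emph{\textbf{$k$-sample without replacement}} from $S$ if each $Y_i$, conditioned on $Y_1,\dots,Y_{i-1}$, is a unit sample from $S\setminus\{Y_1,\dots,Y_{i-1}\}$.
\end{definition}

\begin{definition}\label{def:sampler}
A \emph{\textbf{unit sampler}} is a randomized one-pass algorithm whose output on each fixed nonempty stream is a unit sample from that stream. It \emph{\textbf{maintains}} its sample if it has such an output after every element, and this output is, with probability one, either the previous output or the element just read.
\end{definition}

By the \emph{coins} of an algorithm we mean all the randomness it ever uses. Algorithm~\ref{alg:unit} is the usual example of a sampler that maintains its sample. In general, the decisions of a sampler may depend on its whole history.

\begin{algorithm}[H]
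\caption{A Unit Sampler \cite{cmn}}\label{alg:unit}
\begin{enumerate}
\item Start with $W=0$.
\item On reading $p$, add $w(p)$ to $W$, and make $p$ the sample with probability $w(p)/W$ (where $0/0=1$).
\end{enumerate}
\end{algorithm}

\begin{definition}
A reduction that builds a $k$-sampling algorithm from a black-box unit sampler is \emph{\textbf{precise}} \cite{bov} if it multiplies space and time by $O(k)$ and, outside the black box, only moves and compares elements.
\end{definition}

As usual, space and time bounds are worst-case over input streams.

\section{Cascade Sampling}

A \emph{filter} is a unit sampler that also writes out a stream. This stream must contain each input element other than the sample exactly once, in any order, and nothing else.

A \emph{cascade} on $D$ consists of $k$ filters with independent coins $r_1,\dots,r_k$. Put $D_1=D$. Filter $i$ reads $D_i$, samples $Y_i$ and writes $D_{i+1}$.

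\begin{lemma}\label{lem:cascade}
If $k\le|D|$, then $(Y_1,\dots,Y_k)$ is a $k$-sample without replacement from~$D$.
\end{lemma}

\begin{proof}
Fix $i$ and condition on $r_1,\dots,r_{i-1}$. This fixes $Y_1,\dots,Y_{i-1}$ and the stream $D_i$, including its order. Each filter removes only its own sample, so $D_i$ is an ordering of $D\setminus\{Y_1,\dots,Y_{i-1}\}$. Since $r_i$ is independent of the fixed coins, $Y_i$ is a unit sample from this set. The set is the same for all coins that give the same $Y_1,\dots,Y_{i-1}$, so averaging over them gives Definition~\ref{def:wor}. \qed
\end{proof}

\section{Precise Reduction and Resulting Algorithm}

Let $\Lambda$ maintain a unit sample. Algorithm~\ref{alg:cascade} is the reduction $\Upsilon(\Lambda)$ of \cite{bov}.

\begin{algorithm}[H]
\caption{Cascade Sampling \cite{bov}}\label{alg:cascade}
\emph{Run copies $\Lambda_1,\dots,\Lambda_k$ of $\Lambda$ with independent coins. Let $Y_i$ be the current sample of $\Lambda_i$, initially empty. In round $j$, when $p_j$ arrives:}
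\begin{enumerate}
\item $x\gets p_j$.
\item For $i=1,\dots,\min\{j,k\}$:
  \begin{enumerate}
  \item $y\gets Y_i$.
  \item Give $x$ to $\Lambda_i$, which updates $Y_i$.
  \item If $Y_i=x$, then $x\gets y$.
  \end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{theorem}[\cite{bov}]\label{thm:main}
After every round $j$, with $\ell=\min\{j,k\}$, the tuple $(Y_1,\dots,Y_\ell)$ held by $\Upsilon(\Lambda)$ is an $\ell$-sample without replacement from $\{p_1,\dots,p_j\}$. If $\Lambda$ uses space $O(g)$ and time $O(h)$ per element, then $\Upsilon(\Lambda)$ uses space $O(kg)$ and time $O(kh)$ per element. It is a precise reduction from $k$-sampling without replacement to unit sampling.
\end{theorem}

\begin{proof}
On each input after the first, $\Lambda$ keeps one of two elements, its old sample or the new input. Let it write the other one. Every element read so far is then either the current sample or has been written exactly once, so $\Lambda$ becomes a filter.

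Step 2(c) hands $\Lambda_{i+1}$ exactly the element that $\Lambda_i$ writes. (The first input of $\Lambda_i$ comes in round $i$, when the loop stops at $i$ and nothing is handed on.) Hence $\Lambda_1,\dots,\Lambda_\ell$ form a cascade on $(p_1,\dots,p_j)$, and Lemma~\ref{lem:cascade} applies.

The algorithm stores $k$ copies of $\Lambda$ and $O(k)$ pointers. In each round it spends at most one call, one equality test and $O(1)$ assignments per copy. This gives both bounds and shows that the reduction is precise. \qed
\end{proof}

Figure~\ref{fig:run} shows a run. The algorithm fills in the table column by column, and the proof reads it row by row.

\begin{figure}[h]
\centering
\setlength{\tabcolsep}{8pt}
\begin{tabular}{l|ccccc|c}
Round & 1 & 2 & 3 & 4 & 5 & Final sample\\ \hline
Input of $\Lambda_1$ & $\underline{a}$ & $b$ & $\underline{c}$ & $d$ & $e$ & $c$\\
Input of $\Lambda_2$ & & $\underline{b}$ & $a$ & $d$ & $\underline{e}$ & $e$\\
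Input of $\Lambda_3$ & & & $\underline{a}$ & $\underline{d}$ & $b$ & $d$
\end{tabular}
\caption{A run with $k=3$. An input is underlined when the sampler takes it. Each row is a reordering of the row above with that row's final sample removed.}
\label{fig:run}
\end{figure}

\subsection{Discussion}

The proof of the theorem is complete, and we close by examining its scope. A unit sampler need not maintain its sample in the sense of Definition~\ref{def:sampler}. For example, it could run two independent copies of Algorithm~\ref{alg:unit} and report their samples in alternate rounds. The claim in \cite{bov} that any unit sampler can be used in Algorithm~\ref{alg:cascade} has to be read as excluding such samplers.

\begin{proposition}\label{prop:needed}
Let all weights be positive. Suppose that $\Lambda$ reports a unit sample after every element but does not maintain it. Then, already for $k=2$, there is a stream on which Algorithm~\ref{alg:cascade} ends with $Y_1=Y_2$ with positive probability.
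\end{proposition}

\begin{proof}
Take a shortest stream $D=(p_1,\dots,p_j)$ on which $\Lambda$ breaks the rule of Definition~\ref{def:sampler} with positive probability. With positive probability, $\Lambda_1$ obeys the rule before round $j$ and then moves from a sample $a$ to a sample $b\notin\{a,p_j\}$. Fix any such coins for $\Lambda_1$. Then $\Lambda_2$ receives $\{p_1,\dots,p_{j-1}\}\setminus\{a\}$ before round $j$, and receives $p_j$ in round $j$. Its input is a fixed ordering of $D\setminus\{a\}$, so it too outputs $b$ with probability $w(b)/w(D\setminus\{a\})>0$. \qed
\end{proof}

The algorithm fails because it passes an element on while the sampler may still want it. Lemma~\ref{lem:cascade} does not depend on when elements are written, so the remedy is to wait. Call a sampler \emph{transparent} if it can output only an element that it still stores, and it signals when an element leaves its memory for good. An element that is never stored leaves at once. If a sampler accesses elements only through opaque pointers, reference counting supplies these signals with constant overhead.

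\begin{corollary}\label{cor:general}
Let $\Lambda$ be any transparent unit sampler that uses space $O(g)$ and time $O(h)$ per element. There is a precise one-pass reduction that outputs a $k$-sample without replacement at the end of a stream of $n\ge k$ elements, in space $O(kg)$ and total time $O(nkh)$.
\end{corollary}

\begin{proof}
Let $\Lambda$ write each element when it leaves memory. Once the input has ended and the sample is chosen, let it write the other elements that it still stores. This makes $\Lambda$ a filter, so Lemma~\ref{lem:cascade} applies to a cascade of $k$ copies. To run the cascade in one pass, pause a copy whenever it writes an element and let the next copy process that element. When the stream ends, finish the copies in the order $1,\dots,k$. Each copy reads and writes at most $n$ elements and needs $O(1)$ extra pointers, and the reduction never touches a weight. \qed
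\end{proof}

We make no claim about samplers that both return to old elements and hide what they store. We also do not address the question in \cite{bov} of whether the total running time can be lowered to $O(n\log k)$.

\end{document}
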